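# Support Stability Radius of Group Lasso for Gaussian Designs with Large Blocks of Equal Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, asymptotically, how much worst-case noise the block support of the group Lasso withstands under an i.i.d. Gaussian design. The signal has $s\to\infty$ active blocks of asymptotically equal norm, among $n$ blocks of size $B\gg\log n$, and there are $d\sim\beta sB$ measurements. We compute the limit of the stability radius for every $\beta>0$ and every regularization parameter. Its maximum is positive for all $\beta$, although the hypotheses of the stability theorem of Golbabaee and Peyré fail for $\beta<2$. For Gaussian active blocks, we also compute the largest radius achievable by any decoder when the support size is $s$ or $s+1$. The optimally tuned group Lasso attains at least $3/4$ of this radius, and the ratio tends to $1$ as $\beta\to0$ and as $\beta\to\infty$.**

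## I. Group Lasso Under Worst-Case Noise

Split the coordinates of $x\in\mathbb R^{nB}$ into $n$ blocks of size $B$. Write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_{1,2}=\sum_b\|x_b\|$ and $\|x\|_{\infty,2}=\max_b\|x_b\|$. From $y=\Phi x^0+w\in\mathbb R^d$, the group Lasso computes

$$(\mathcal P_\lambda(y))\qquad x^\star\in\operatorname*{argmin}_x\ \tfrac12\|y-\Phi x\|^2+\lambda\|x\|_{1,2}.$$

Let $I$ be the set of nonzero blocks of $x^0$, $s=|I|$ and $T=\min_{b\in I}\|x^0_b\|$. The *stability radius* is

$$\mathcal R(\lambda)=\inf\{\|w\|:\ \mathcal P_\lambda(\Phi x^0+w)\text{ fails to have a unique solution, with support }I\}.$$

The noise in this definition may depend on $\Phi$, $x^0$ and $\lambda$.

Golbabaee and Peyré [1] assume that $\Phi_I$ is injective and that

$$\mathbf{IC}(x^0)=\|\Phi_{I^c}^*\Phi_I^{+,*}\mathcal N(x^0_I)\|_{\infty,2}<1,\qquad \mathcal N(x_I)=(x_b/\|x_b\|)_{b\in I}.$$

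Their theorem gives constants $c_I,\tilde c_I>0$ such that $\mathcal R(\lambda)\ge\lambda/c_I$ for $0<\lambda<\tilde c_IT$. We ask how far this guarantee can be improved for a Gaussian design: by sharper constants, by dropping the hypotheses, or by changing the estimator.

## II. The Stability Radius

*a) Main Contribution:* We consider sequences of problems satisfying the following assumption.

**(A)** The entries of $\Phi$ are i.i.d. $N(0,1/d)$, $n\ge s+2$, $s\to\infty$, $B/\log n\to\infty$, and $d/(sB)\to\beta\in(0,\infty)$.

The active blocks will have norms tending to $1$. By homogeneity, $\lambda$ and the radii are thus measured in units of $T$. For $0<a<\min(1,\beta)$, put

$$q_a=\sqrt{1+\beta-2a},\qquad \ell(a)=\frac{(1-a)(1-a/\beta)\,q_a}{\sqrt{\beta-a^2}}.$$

We will see that $\ell$ is a decreasing bijection onto $(0,\sqrt{1+1/\beta})$. Define

$$\rho_\beta(\ell(a))=\frac1{\sqrt\beta}\min\{(1-a)(q_a-1)_+,\ a\,q_a\},$$

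and $\rho_\beta(\lambda)=0$ for $\lambda\ge\sqrt{1+1/\beta}$.

*Theorem 1: Assume (A). Let $x^0$ be deterministic, with $s$ active blocks and $\max_{b\in I}|\|x_b^0\|-1|\to0$. Then*

$$\sup_{\lambda>0}|\mathcal R(\lambda)-\rho_\beta(\lambda)|\to0\quad\text{in probability}.$$

*In particular, $\sup_\lambda\mathcal R(\lambda)$ converges in probability to*

$$\varepsilon_{\rm GL}(\beta)=\Big(\frac{4q}{q-1}+\frac1{q^2}\Big)^{-1/2},\quad\text{where }q>1\text{ solves }\ \beta=\frac{(q-1)(2q^2+q+1)}{2q-1}.\tag{1}$$

The two terms in $\rho_\beta$ are the costs of creating a false block and of erasing a true one.

To compare with [1], note that $\Phi_I$ is not injective if $d<sB$. If $d\ge sB$, then $\|\Phi_I^{+,*}\mathcal N(x_I^0)\|^2$ has the law of $sd/\chi^2_{d-sB+1}$ and is independent of $\Phi_{I^c}$, so $\mathbf{IC}(x^0)\to(\beta-1)^{-1/2}$. This gives two regimes.

- For $\beta>2$, the theorem of [1] applies with probability tending to one. Any valid constants satisfy $\tilde c_I/c_I\le\varepsilon_{\rm GL}(\beta)+o(1)$ in probability.
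- For $\beta<2$, its hypotheses fail with probability tending to one. Nevertheless the limiting radius is positive, exactly when
$$\frac{2-\beta}{2\sqrt{\beta(4-\beta)}}<\lambda<\sqrt{1+1/\beta}.$$

We next allow any *decoder*, that is, any measurable map $\psi$ from $(\Phi,y)$ to sets of blocks. Given a support $J$, draw the blocks $(x^0_b)_{b\in J}$ i.i.d. $N(0,\mathrm{Id}/B)$, independently of $\Phi$. Let

$$\pi_J(\psi,\varepsilon)=\mathbb P\big(\psi(\Phi,\Phi x^0+w)=J\ \text{ for all }\|w\|\le\varepsilon\big).$$

*Theorem 2: Assume (A), and let $J$ range over the supports of size $s$ or $s+1$. With $\theta=\min(\beta,1/\beta)$, put*

$$\varepsilon_{\rm opt}(\beta)=\frac12\sqrt{1-\frac{g(\theta)}{\max(1,\beta)}},\qquad g(\theta)=\frac4\pi\int_0^1\frac{\sqrt{(1-\xi^2)(1-\theta^2\xi^2)}}{1+\theta\xi^2}\,d\xi.\tag{2}$$

*(i) If $\varepsilon>\varepsilon_{\rm opt}(\beta)$, every sequence of decoders has $\limsup\min_J\pi_J(\psi,\varepsilon)\le1/2$.*

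*(ii) If $\varepsilon<\varepsilon_{\rm opt}(\beta)$, some sequence of decoders has $\min_J\pi_J(\psi,\varepsilon)\to1$.*

*If only supports of size exactly $s$ are allowed, both statements hold with $\sqrt2\,\varepsilon_{\rm opt}(\beta)$ in place of $\varepsilon_{\rm opt}(\beta)$.*

The decoder in (ii) is an exhaustive search. The Gaussian blocks have norms tending uniformly to $1$ in probability, so Theorem 1 applies to the same signals.

*Corollary 1: For every $\beta>0$,*

$$\tfrac34\,\varepsilon_{\rm opt}(\beta)\le\varepsilon_{\rm GL}(\beta)\le\varepsilon_{\rm opt}(\beta).$$

*Both radii are asymptotic to $\sqrt\beta/4$ as $\beta\to0$, and both tend to $1/2$ as $\beta\to\infty$.*

The two radii do differ: $\varepsilon_{\rm GL}(1)\approx0.230$, whereas $\varepsilon_{\rm opt}(1)=\frac12\sqrt{4/\pi-1}\approx0.261$. We make no claim for bounded block sizes, unequal block norms or other designs.

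*b) Previous and Related Works:* The criterion $\mathbf{IC}<1$ goes back to Fuchs [2] for the Lasso and to Bach [3] for groups. Bach also observes that a non-vanishing $\lambda$ can select the right blocks when the criterion fails. Vaiter, Peyré and Fadili [4] show that the criterion is almost necessary when $\lambda$ and $\|w\|/\lambda$ are small. Poon and Peyré [5] weaken the injectivity hypothesis. They still need $\mathcal N(x_I^0)\in\operatorname{Im}\Phi_I^*$, which here has probability zero when $d<sB$.

For Gaussian designs, sharp sample sizes under independent noise are known in multivariate regression [6], and explicit conditions under bounded noise are known for the Lasso [7]. Ramesh, Murthy and Tyagi [8] recover supports from fewer measurements than nonzero coefficients, with another estimator, a multi-sample design and random noise. To our knowledge, neither of the worst-case radii (1) and (2) has been computed before.

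The formula for $\ell$ is suggested by the state evolution of block thresholding [9], which our proofs do not use. We borrow the leave-one-out method [10], the Peaceman–Rachford fixed point [11], and the link between adversarial classification and optimal transport [12], [13].

## III. Sketch of the Proofs

Whether a block $e$ is selected is decided by the correlation of $\Phi_e$ with the residual of the problem restricted to $I\setminus\{e\}$. We show that this residual is close to a ridge residual.

The main difficulty is that an adversary can change a few active blocks by a constant amount, so the residual does not respond linearly to $w$. A contraction argument shows that the nonlinear part of the response lies near one of at most $2^s$ subspaces of small dimension. All of these are nearly orthogonal to $\Phi_e$. The correlation with $\Phi_e$ is therefore asymptotically affine in $w$, uniformly on a ball, and the worst noise can be read off.

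For Theorem 2, the noiseless observation is Gaussian given $\Phi$. Concentration identifies the best radius with half the smallest Wasserstein distance between the laws of two supports. A determinant identity evaluates this distance.

# Proofs of the Results

## I. Notations

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. By (A), a failure probability $e^{-cB}$ suffices.

Unless stated otherwise, limits and $o(\cdot)$ estimates of random quantities mean that each fixed tolerance is met w.o.p. We prove them along arbitrary sequences of indices, so they hold simultaneously for any number of indices polynomial in $n$. Constants $c,C>0$ may depend on $\beta$, and on $a$ or $\varepsilon$ once these are fixed.

Let $G$ be $m\times k$ with i.i.d. $N(0,1/m)$ entries. We use Gaussian concentration and the following standard bounds [14].

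**(G1)** $\|G\|\le1+\sqrt{k/m}+t$, except with probability $e^{-mt^2/2}$. If $l\ge k$ and $P$ is a fixed orthogonal projector of rank at most $l$, then $\|PG\|\le4\sqrt{l/m}$, except with probability $e^{-l}$.

**(G2)** If $k\le m$ and $H$ is fixed and symmetric, then
$$\Big\|G^*HG-\frac{\operatorname{tr}H}m\mathrm{Id}\Big\|\le C\|H\|\sqrt{k/m},$$
except with probability $2e^{-k}$. This is the Hanson–Wright inequality combined with a net.

Let $A=\Phi_S$ with $|S|\sim s$, and let $f$ be continuous. The Marchenko–Pastur theorem [15] and concentration give $d^{-1}\operatorname{tr}f(AA^*)\to\int f\,d\mu$. The law $\mu$ is compactly supported and has a nonzero absolutely continuous part. Its transform $m(\zeta)=\int(x+\zeta)^{-1}d\mu(x)$ satisfies

$$\frac1{m(\zeta)}=\zeta+\frac1{\beta(1+m(\zeta))},\qquad\zeta\notin(-\infty,0].\tag{3}$$

If $f(0)=0$ and $u$ is a deterministic unit vector, rotation invariance and concentration on the sphere also give

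$$\langle u,f(A^*A)u\rangle\to\beta\int f\,d\mu.\tag{4}$$

## II. Proof of Theorem 1

*a) Optimality Conditions:* A vector $x$ solves the problem restricted to a set $S$ of blocks if and only if $r=y-\Phi_Sx$ satisfies $\Phi_S^*r\in\lambda\partial\|x\|_{1,2}$. This residual is the projection $r_S(y)$ of $y$ onto $\{r:\|\Phi_S^*r\|_{\infty,2}\le\lambda\}$. For each block $e$, put $Z_e(y)=\|\Phi_e^*r_{I\setminus\{e\}}(y)\|$, and consider

$$(C_1)\quad Z_e(y)<\lambda\ \text{ for all }e\notin I,\qquad\qquad(C_2)\quad Z_e(y)>\lambda\ \text{ for all }e\in I.$$

*Lemma 1: If $(C_1)$ and $(C_2)$ hold, then $\mathcal P_\lambda(y)$ has a unique solution, with support $I$. Conversely, this conclusion implies $(C_2)$ and the non-strict form of $(C_1)$.*

*Proof.* Under $(C_1)$, $r=r_I(y)$ is the residual of the full problem and every solution vanishes off $I$. A solution vanishing on some $e\in I$ would give $r=r_{I\setminus\{e\}}(y)$, contradicting $(C_2)$.

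The solutions are exactly the vectors with $x_b=t_b\Phi_b^*r$ on $I$, $t_b\ge0$ and $\Phi_Ix_I=y-r$. A line through two distinct solutions would reach the boundary of the orthant $\{t\ge0\}$. That would give a solution with a vanishing block, so the solution is unique.

Conversely, a solution with support $I$ has residual $r_I(y)$, so $Z_e\le\lambda$ off $I$. If $Z_e\le\lambda$ for some $e\in I$, a solution of the problem restricted to $I\setminus\{e\}$ also solves the problem restricted to $I$. It is then a second solution of the full problem. ∎

*b) Ridge Approximation:* Fix $\eta>0$ and define

$$\nu=\int\frac{d\mu}{1+\eta x},\qquad\tau^2=\int\frac{d\mu}{(1+\eta x)^2},\qquad\sigma^2=\int\frac{x\,d\mu}{(1+\eta x)^2},\qquad a=\frac{\eta\nu}{1+\eta\nu}.$$

Equation (3) at $\zeta=1/\eta$ gives $\nu=1-a/\beta$. Hence $\eta=a/((1-a)(1-a/\beta))$, which is an increasing bijection from $(0,\min(1,\beta))$ onto $(0,\infty)$.

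Using $\tau^2=d(\eta\nu)/d\eta$ and $\sigma^2=(\nu-\tau^2)/\eta$, we obtain

$$\tau^2=\frac{\beta\nu^2}{\beta-a^2},\qquad\sigma=\frac{(1-a)\tau}{\sqrt\beta},\qquad\sqrt{\sigma^2+\nu^2}=\frac{q_a\tau}{\sqrt\beta},\qquad\ell(a)=q_a\sigma,\tag{5}$$

$$\beta\int\frac{x^2\,d\mu}{(1+\eta x)^2}=\frac{\beta(1-2\nu+\tau^2)}{\eta^2}=\ell(a)^2.\tag{6}$$

By (6), $\ell$ decreases strictly from $\sqrt{1+1/\beta}$ to $0$.

Until part e), let $\lambda\to\ell(a)$ be a deterministic sequence. Fix a block $e$, and put

$$S=I\setminus\{e\},\quad A=\Phi_S,\quad\bar x=x_S^0,\quad\bar y=A\bar x,\quad Q=(\mathrm{Id}+\eta AA^*)^{-1},\quad\tilde x=\eta A^*Q\bar y.$$

All of these are independent of $\Phi_e$. By (G1), $\|A\|\le C$ and $\|\Phi_e\|\le3/2$ w.o.p. For $E\subset S$, let

$$V_E=\{h:\ h_b\in\mathbb R\tilde x_b\text{ for all }b\in S\setminus E\}.$$

*Lemma 2: There are constants $\delta_0,c,C>0$ such that:*

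*(i) $\max_{b\in S}|\|\tilde x_b\|-\eta\lambda|\to0$.*

*(ii) W.o.p., $\|Ah\|\ge c\|h\|$ for all $|E|\le\delta_0^2s$ and $h\in V_E$.*

*(iii) For each fixed $\delta\in(0,\delta_0]$, w.o.p., $\|\Phi_e^*QAh\|\le C\delta\|h\|$ for all $|E|\le\delta^2s$ and $h\in V_E$.*

*Proof.* (i) We have $\tilde x=\phi(A^*A)\bar x$ with $\phi(x)=\eta x/(1+\eta x)$. By (4) and (6), $\|\tilde x\|/\|\bar x\|\to\eta\ell(a)$.

If $O$ is orthogonal and fixes $\bar x$, replacing $A$ by $AO$ preserves its law and replaces $\tilde x$ by $O^*\tilde x$. Thus $\tilde x=\alpha\bar x+\alpha'\omega$, where $\omega$ is uniform on the sphere of radius $\|\bar x\|$ in $\bar x^\perp$, and $\alpha^2+\alpha'^2\to\eta^2\ell(a)^2$. Concentration on the sphere gives $\|\omega_b\|\to1$ and $\langle\omega_b,\bar x_b\rangle\to0$ for all $b$. Since $\|\bar x_b\|\to1$ uniformly, (i) follows.

(ii) Let $L=\operatorname{span}(\bar x,\tilde x)$. The functions $\sqrt x$ and $\sqrt x\,\phi(x)$ are linearly independent in $L^2(\mu)$. By (4), the Gram matrix of $(A\bar x,A\tilde x)/\sqrt s$ therefore has a positive definite limit. So w.o.p. $\dim L=2$ and

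$$\|Ah_1\|\ge c\|h_1\|\qquad(h_1\in L).\tag{7}$$

Also, the compression of $A^*A$ to $L^\perp$ has normalized trace tending to $1$.

Put $k=\lceil2\delta_0^2sB\rceil$. Eventually $\dim V_E\le s+|E|B\le k$. As a function of $\tilde x$, choose a $k$-dimensional subspace $V_E'\subset L^\perp$ with $V_E\subset L\oplus V_E'$.

Given $A$, let $U$ be Haar distributed among the orthogonal maps fixing $L$ pointwise. Then $AU$ has the same $\tilde x$ as $A$, and the same law. To check the law, write $A=A_0O$, with $A_0$ Gaussian and $O$ an independent Haar element of the stabilizer of $\bar x$. We may take $U=O^*U_0O$, where $U_0$ is drawn from $A_0$ in the same way, independently of $O$. Then $AU=A_0(U_0O)$, and $U_0O$ is Haar given $A_0$.

It therefore suffices to bound $A$ from below on $L\oplus UV_E'$. Given $A$, the space $UV_E'$ is distributed as the range of a Gaussian matrix with $k$ columns in $L^\perp$. Apply (G2) to the identity and to the compression of $A^*A$. Apply (G1) to the projection of $A^*AL$ on $L^\perp$, which has dimension at most $2$. Except with probability $5e^{-k}$, all $h_1\in L$ and $h_2\in UV_E'$ satisfy

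$$\|Ah_2\|^2\ge(1-C\delta_0)\|h_2\|^2,\qquad|\langle Ah_1,Ah_2\rangle|\le C\delta_0\|h_1\|\|h_2\|.$$

For small $\delta_0$, these bounds and (7) give $\|A(h_1+h_2)\|\ge c\|h_1+h_2\|$. There are at most $2^s$ sets $E$, and eventually $2^se^{-k}\le e^{-B}$.

(iii) The space $QAV_E$ is independent of $\Phi_e$ and has dimension at most $l=\lceil2\delta^2sB\rceil$. Apply (G1) and the same union bound. ∎

*c) Response to Worst-Case Noise:* The next estimate is uniform in the perturbation $u$, which may therefore depend on $\Phi$.

*Lemma 3: We have $\|r_S(\bar y)-Q\bar y\|=o(\sqrt s)$ and*

$$\sup_{\|u\|\le3}\big\|\Phi_e^*\big(r_S(\bar y+u)-r_S(\bar y)-Qu\big)\big\|\to0.$$

*Proof.* Let $\Pi$ be the projection onto $\{\|z\|_{\infty,2}\le\eta\lambda\}$. The map $F=\mathrm{Id}-2\Pi$ is $1$-Lipschitz. Define

$$M=\mathrm{Id}-2\eta A^*QA,\qquad\Psi_u(z)=2\eta A^*Q(\bar y+u)+MF(z).$$

Diagonalizing $A^*A$ shows that

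$$\|Mh\|^2=\|h\|^2-4\eta\|QAh\|^2.\tag{8}$$

Any fixed point $z$ of $\Psi_u$ satisfies

$$r_S(\bar y+u)=Q(\bar y+u-AF(z)).\tag{9}$$

Indeed, call the right side $r$ and put $x=z-\Pi(z)$. The fixed point equation gives $2\eta A^*r=z-F(z)=2\Pi(z)$. Hence $A^*r\in\lambda\partial\|x\|_{1,2}$ and $Ax+r=AF(z)+Q^{-1}r=\bar y+u$. These are the optimality conditions.

Fix a small $\delta>0$, and let $\mathcal U_\delta$ be the Euclidean ball of radius $\delta^2\sqrt s/2$ around $2\tilde x$. For $z,z'\in\mathcal U_\delta$, let $E$ consist of the blocks where $z_b$ or $z_b'$ is farther than $\delta$ from $2\tilde x_b$. Then $|E|\le\delta^2s$.

By Lemma 2(i), within distance $\delta$ of $2\tilde x_b$ we have $F(z)_b=z_b-2\eta\lambda z_b/\|z_b\|$. The derivative of this map is

$$\mathrm{Id}-\frac{2\eta\lambda}{\|z_b\|}\Big(\mathrm{Id}-\frac{z_bz_b^*}{\|z_b\|^2}\Big),$$

which is within $C\delta$ of the projector onto $\mathbb R\tilde x_b$. Taking $h$ to be the orthogonal projection of $F(z)-F(z')$ on $V_E$, we get

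$$F(z)-F(z')=h+h',\qquad h\in V_E,\quad\|h\|\le\|z-z'\|,\quad\|h'\|\le C\delta\|z-z'\|,\tag{10}$$

with $C$ independent of $\delta$.

By (8) and Lemma 2(ii), there is a constant $\gamma>0$ with $\|Mh\|\le(1-2\gamma)\|h\|$ on these spaces $V_E$. Also $\|M\|\le1$. Thus, for a small fixed $\delta_1$, every $\Psi_u$ is $(1-\gamma)$-Lipschitz on $\mathcal U_{\delta_1}$. By Lemma 2(i), uniformly for $\|u\|\le3$,

$$\|\Psi_u(2\tilde x)-2\tilde x\|\le C\|u\|+\|F(2\tilde x)\|=o(\sqrt s).$$

So $\Psi_u$ maps $\mathcal U_{\delta_1}$ into itself and has a fixed point $z_u$ there, with

$$\sup_{\|u\|\le3}\|z_u-2\tilde x\|=o(\sqrt s),\qquad\|z_u-z_0\|\le C\|u\|.$$

In particular $\|F(z_0)\|=o(\sqrt s)$, and (9) gives the first claim.

For any fixed $\delta\le\delta_1$, w.o.p. all the $z_u$ lie in $\mathcal U_\delta$. Then (10) and Lemma 2(iii) give $\|\Phi_e^*QA(F(z_u)-F(z_0))\|\le C\delta$. Since $\delta$ is arbitrary, (9) gives the second claim. ∎

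*d) The Radius at One Parameter:* Put $y^0=\Phi x^0=\bar y+\Phi_ex_e^0$. Apply Lemma 3 with $u=\Phi_ex^0_e+w$. Uniformly for $\|w\|\le1$,

$$Z_e(y^0+w)=\|v_e+\Phi_e^*Qw\|+o(1),\qquad v_e=\Phi_e^*r_S(\bar y)+\Phi_e^*Q\Phi_ex_e^0.$$

Since $B/d\to0$, (G2) gives

$$\|\Phi_e^*Q\Phi_e-\nu\,\mathrm{Id}\|\to0,\qquad\|\Phi_e^*Q^2\Phi_e-\tau^2\,\mathrm{Id}\|\to0.$$

So the image of the unit ball under $\Phi_e^*Q$ lies between two centered balls of $\mathbb R^B$ with radii $\tau\pm o(1)$.

By (4) and Lemma 3, $(B/d)\|r_S(\bar y)\|^2\to\sigma^2$. Given $A$, the vector $\Phi_e^*r_S(\bar y)$ is isotropic Gaussian. Its norm thus tends to $\sigma$, and its inner product with $x_e^0$ tends to $0$. Hence $\|v_e\|^2=\sigma^2+\nu^2\|x_e^0\|^2+o(1)$.

For each fixed $\varepsilon\in[0,1]$, simultaneously over all blocks, it follows that

$$\max_{\|w\|\le\varepsilon}Z_e(y^0+w)\to\sigma+\tau\varepsilon\quad(e\notin I),$$

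$$\min_{\|w\|\le\varepsilon}Z_e(y^0+w)\to\big(\sqrt{\sigma^2+\nu^2}-\tau\varepsilon\big)_+\quad(e\in I).$$

Both directions of Lemma 1, together with (5), now yield

$$\mathcal R(\lambda)\to\frac1\tau\min\Big\{(\ell(a)-\sigma)_+,\ \sqrt{\sigma^2+\nu^2}-\ell(a)\Big\}=\rho_\beta(\ell(a)).\tag{11}$$

The restriction $\varepsilon\le1$ is harmless, because part f) shows that $\rho_\beta<1/2$.

*e) Uniformity in the Parameter:* By homogeneity, $\mathcal R(\lambda)/\lambda$ is the distance from $y^0/\lambda$ to a set independent of $\lambda$. It is therefore Lipschitz in $1/\lambda$, with constant $\|y^0\|\le C\sqrt s$. Applying (11) on a grid of $O(s)$ points gives uniform convergence on compact subintervals of $(0,\sqrt{1+1/\beta})$.

The function $\rho_\beta$ tends to $0$ at both ends of this interval. It remains to show that $\mathcal R$ is uniformly small near and beyond these ends. For this, probability tending to one suffices.

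*Large $\lambda$.* Let $\lambda\ge\lambda_1$, where $\lambda_1$ corresponds to a small $\eta_1$. Suppose $\mathcal R(\lambda)>0$, and let $x,r$ be the solution and residual at $y^0$. Setting a block $x_b$ to zero gives a solution for the data $y^0-\Phi_bx_b$. Choosing the smallest active block gives $\mathcal R(\lambda)\le\|\Phi_I\|\|x\|_{1,2}/s$. Moreover,

$$\lambda\|x\|_{1,2}=\langle r,y^0-r\rangle\le\|y^0\|\,\|y^0-r_I(y^0)\|.$$

The last factor is a distance to a set that grows with $\lambda$. By Lemma 3 at $\lambda_1$, it is at most $(C\eta_1+o(1))\sqrt s$. Thus $\sup_{\lambda\ge\lambda_1}\mathcal R(\lambda)\le C\eta_1+o(1)$, with $C$ depending only on $\beta$.

*Small $\lambda$, $\beta>1$.* Fix $e\notin I$, and let $P$ project onto $(\operatorname{Im}\Phi_I)^\perp$. For $w=Pw$ we have $r_I(y^0\pm w)=r_I(y^0)\pm w$, so one of the two signs gives $Z_e\ge\|\Phi_e^*w\|$. Hence $\mathcal R(\lambda)\le\lambda/\|\Phi_e^*P\|$ for all $\lambda$. By (G2), $\|\Phi_e^*P\|^2\to1-1/\beta>0$.

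*Small $\lambda$, $\beta\le1$.* Take $\lambda_0=\ell(a)$ with $\beta/2<a<\beta$, so that $q_a<1$. Let $p_\lambda=r_I(y^0)/\lambda$, which is the projection of $y^0/\lambda$ onto a fixed convex set.

For $\lambda'<\lambda$, adding the two projection inequalities with weights $\lambda'$ and $\lambda$ gives $\langle\lambda'p_{\lambda'}-\lambda p_\lambda,p_{\lambda'}-p_\lambda\rangle\le0$. Therefore $\langle p_\lambda,p_{\lambda'}-p_\lambda\rangle\ge0$, that is,

$$\|p_{\lambda'}-p_\lambda\|^2\le\|p_{\lambda'}\|^2-\|p_\lambda\|^2.\tag{12}$$

An $m\times m$ standard Gaussian matrix has smallest singular value below $t/\sqrt m$ with probability at most $Ct$ [16]. Applied to a maximal square submatrix, this shows that the nonzero singular values of $\Phi_I$ exceed $d^{-2}$ with probability tending to one. Since $p_\lambda\in\operatorname{Im}\Phi_I$ and $\|\Phi_I^*p_\lambda\|\le\sqrt s$, we then have $\|p_\lambda\|\le d^2\sqrt s$. Also $\sqrt{B/d}\,\|p_{\lambda_0}\|\to\sigma/\ell(a)=1/q_a$.

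Divide the range of $\|p_\lambda\|^2$, for $\lambda\le\lambda_0$, into $O(s^2\log d)$ intervals with endpoint ratio $1+s^{-2}$. Pick one representative $p$ for each interval that is met. By (12), every $p_\lambda$ is within $\|p\|/s$ of a representative $p$.

The representatives are independent of $\Phi_e$ for $e\notin I$. So, with probability tending to one, they all satisfy $\|\Phi_e^*p\|\ge(1-o(1))\sqrt{B/d}\,\|p\|$. Since $1/s=o(\sqrt{B/d})$, we obtain

$$\inf_{\lambda\le\lambda_0}\|\Phi_e^*p_\lambda\|\ge1/q_a-o(1)>1.$$

By Lemma 1, $\mathcal R$ vanishes on $(0,\lambda_0]$. This completes the proof of uniform convergence.

*f) The Best Parameter:* The limit $\rho_\beta(\ell(a))$ is positive exactly for $0<a<\min(1,\beta/2)$. On this interval, $(1-a)(q_a-1)$ decreases to $0$. The term $aq_a$ increases from $0$, since its derivative is $q_a-a/q_a>0$.

The maximum is at their crossing, where $a=(q-1)/(2q-1)$ with $q=q_a$. Substituting into $\beta=q^2-1+2a$ and $\varepsilon_{\rm GL}=aq/\sqrt\beta$ gives (1). These expressions show that $\beta$ and $\varepsilon_{\rm GL}$ increase with $q$, and that $\varepsilon_{\rm GL}<1/2$. ∎

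## III. Proof of Theorem 2

Put $\Gamma_J=\Phi_J\Phi_J^*$. Given $\Phi$, the noiseless observation with support $J$ has law $P_J=N(0,\Gamma_J/B)$. Write $W_1(I,J)$ and $W_2(I,J)$ for the Wasserstein distances between $P_I$ and $P_J$.

There are at most $2n^{s+1}=e^{o(d)}$ allowed supports. By (G1), w.o.p. $\|\Phi_J\|\le C$ for all of them.

*a) Distances Between Supports:*

*Lemma 4: Fix an allowed support $I$ and write $k=|I\triangle J|$.*

*(i) W.o.p., $W_2(I,J)\ge c\sqrt k$ for all allowed $J$.*

*(ii) For each fixed $k$, $W_2(I,J)\to2\sqrt k\,\varepsilon_{\rm opt}(\beta)$, uniformly over the corresponding $J$.*

*Proof.* Put $\Gamma=\Gamma_{I\cap J}$, $X=\Phi_{I\setminus J}$, $Y=\Phi_{J\setminus I}$ and $G=[X,Y]$.

(i) For any coupling $(y,y')$ of $P_I$ and $P_J$,

$$(\Gamma_I-\Gamma_J)/B=\mathbb E[(y-y')y^*]+\mathbb E[y'(y-y')^*].$$

Testing against a matrix of unit Frobenius norm and using Cauchy–Schwarz gives $\|\Gamma_I-\Gamma_J\|_F\le C\sqrt B\,W_2(I,J)$.

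Split the rows of $G$ into matrices $G_1,G_2$ with $d_1,d_2\ge d/3$ rows. The matrix $\Gamma_I-\Gamma_J=XX^*-YY^*$ has the off-diagonal block $G_1DG_2^*$, where $D$ is a diagonal sign matrix. Given $G_1$, its squared Frobenius norm is a weighted sum of at most $d$ variables of law $\chi^2_{d_2}/d$, with total weight $\|G_1\|_F^2$.

Except with probability $e^{-cd}$, each of these variables is at least $1/6$ and $\|G_1\|_F^2\ge kB/6$. Then $\|\Gamma_I-\Gamma_J\|_F^2\ge kB/36$. A union bound over $J$ proves (i).

(ii) The formula for the distance between centered Gaussians [17] reads

$$B\,W_2(I,J)^2=\operatorname{tr}\Gamma_I+\operatorname{tr}\Gamma_J-2\operatorname{tr}(\Gamma_I^{1/2}\Gamma_J\Gamma_I^{1/2})^{1/2}.$$

Since $\pi\sqrt x=\int_0^\infty\log(1+x/t^2)\,dt$, this becomes

$$W_2(I,J)^2=\frac{\|G\|_F^2}B-\frac2\pi\int_0^\infty\frac{\log\Delta(t)}B\,dt,\qquad\Delta(t)=\frac{\det(t^2+\Gamma_I\Gamma_J)}{\det(t^2+\Gamma^2)}.\tag{13}$$

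The numerator of $\Delta(t)$ is the determinant of $\begin{pmatrix}t&\Gamma+XX^*\\-\Gamma-YY^*&t\end{pmatrix}$. Put $H=\Gamma(t^2+\Gamma^2)^{-1}$ and $K=t(t^2+\Gamma^2)^{-1}$. The matrix determinant lemma gives

$$\Delta(t)=\det\begin{pmatrix}\mathrm{Id}+X^*HX&X^*KY\\-Y^*KX&\mathrm{Id}+Y^*HY\end{pmatrix}.$$

We have $H\succeq0$, $\|H\|\le C/t^2$ and $\|K\|\le1/t$. Taking a Schur complement therefore gives

$$0\le B^{-1}\log\Delta(t)\le k\log(1+C/t^2),$$

and this bound is integrable on $(0,\infty)$.

Let $h(t)=\int x(x^2+t^2)^{-1}d\mu(x)$. The matrix $G$ is independent of $\Gamma$, and $kB/d\to0$. By (G2) applied to $H$ and $K$, the last block matrix is $(1+h(t))\mathrm{Id}+o(1)$ in operator norm. This is uniform over the at most $n^k$ sets $J$. By Lipschitz continuity, it is also uniform over $t$ in compact subsets of $(0,\infty)$. Since $\|G\|_F^2/B\to k$, (13) yields

$$W_2(I,J)^2\to k\Big(1-\frac2\pi\int_0^\infty\log(1+h(t))\,dt\Big).\tag{14}$$

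To evaluate the integral, put $\kappa=\sqrt{h/(1+h)}$ and write $m(it)=(1+h)(\kappa^2-iv)$ with $v>0$. The real and imaginary parts of (3) are

$$\beta\kappa^2(1+v^2)=\kappa^4+v^2,\qquad t=\frac{(1-\kappa^2)^2v}{\kappa^4+v^2}.$$

The first gives $(1+v^2)(1-\beta\kappa^2)=1-\kappa^4$ and $v^2(1-\beta\kappa^2)=\kappa^2(\beta-\kappa^2)$. Hence $\kappa^2<\theta$ and

$$t=\frac{1-\kappa^2}{1+\kappa^2}\cdot\frac{\sqrt{(\beta-\kappa^2)(1-\beta\kappa^2)}}{\beta\kappa}.$$

The function $h$ decreases strictly to $0$. By this formula, $\kappa$ therefore decreases from $\sqrt\theta$ to $0$ as $t$ runs over $(0,\infty)$. Since $\log(1+h)=-\log(1-\kappa^2)$, Fubini's theorem gives

$$\int_0^\infty\log(1+h)\,dt=\int_0^{\sqrt\theta}\frac{2\kappa\,t(\kappa)}{1-\kappa^2}\,d\kappa=\frac2\beta\int_0^{\sqrt\theta}\frac{\sqrt{(\beta-\kappa^2)(1-\beta\kappa^2)}}{1+\kappa^2}\,d\kappa.$$

The substitution $\kappa=\sqrt\theta\,\xi$ turns the limit in (14) into $4k\,\varepsilon_{\rm opt}(\beta)^2$. ∎

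*b) From Distances to Decoders:* Condition on $\Phi$. Kantorovich–Rubinstein duality [18] provides a coupling $(y,y')$ of $P_I,P_J$ and a $1$-Lipschitz function $f_{IJ}$ with

$$\mathbb E\|y-y'\|=W_1(I,J)=\mathbb Ef_{IJ}(y)-\mathbb Ef_{IJ}(y').$$

Add a constant so that $\mathbb Ef_{IJ}(y)=W_1(I,J)/2$. Choose these functions measurably in $\Phi$, with $f_{JI}=-f_{IJ}$.

The displayed equality forces $\|y-y'\|=f_{IJ}(y)-f_{IJ}(y')$ almost surely. By Gaussian concentration, both terms on the right are sub-Gaussian about their means, with variance proxy $C/B$. Consequently,

$$\operatorname{Var}\|y-y'\|\le C/B,\qquad W_1(I,J)\le W_2(I,J)\le W_1(I,J)+C/\sqrt B.\tag{15}$$

Thus Lemma 4 also holds for $W_1$.

To prove (i), take $|I|=s$ and let $J$ be $I$ with one block added. By (15) and Lemma 4, $\|y-y'\|\le2\varepsilon$ with probability tending to one. The midpoint $(y+y')/2$ is then within $\varepsilon$ of both observations, and a decoder cannot return both $I$ and $J$ there. Hence $\pi_I(\psi,\varepsilon)+\pi_J(\psi,\varepsilon)\le1+o(1)$.

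To prove (ii), let $\psi$ return the support $I$ such that $f_{IJ}$ is positive at the data for all $J\ne I$. There is at most one such support, and $\psi$ returns $\emptyset$ if there is none.

Use Lemma 4(i) for large $k$ and Lemma 4(ii) for the finitely many other values. For a given true support $I$, w.o.p.

$$W_1(I,J)/2-\varepsilon\ge c\sqrt{|I\triangle J|}\qquad\text{for all }J\ne I.$$

If the noiseless observation satisfies $f_{IJ}(y)>\varepsilon$ for all $J\neq I$, the decoder is correct for every $\|w\|\le\varepsilon$. By concentration, this fails with probability at most $\sum_{k\ge1}n^ke^{-cBk}\to0$. All these bounds depend on $I$ only through its size.

If only size $s$ is allowed, the smallest value of $k$ is $2$. The same proof, with one block exchanged in part (i), gives the threshold $\sqrt2\,\varepsilon_{\rm opt}(\beta)$. ∎

## IV. Proof of Corollary 1

Apply Theorem 1 conditionally on the Gaussian signal, for both support sizes. The group Lasso with the maximizer of $\rho_\beta$ as parameter is then a decoder that tolerates every $\varepsilon<\varepsilon_{\rm GL}$. Theorem 2(i) gives $\varepsilon_{\rm GL}\le\varepsilon_{\rm opt}$.

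Let $\xi$ have density $\frac4\pi\sqrt{1-\xi^2}$ on $[0,1]$. Then $\mathbb E\xi^2=1/4$ and $\mathbb E\sqrt{1-\xi^2}=8/(3\pi)>5/6$. The functions $\sqrt{1-\theta^2\xi^2}$ and $(1+\theta\xi^2)^{-1}$ both decrease in $\xi$. Chebyshev's association inequality, concavity in $\theta^2$ and Jensen's inequality give

$$g(\theta)\ge\mathbb E\sqrt{1-\theta^2\xi^2}\ \cdot\ \mathbb E\frac1{1+\theta\xi^2}\ge\frac{1-\theta^2/6}{1+\theta/4}\ge1-\frac\theta3.$$

Hence $4\varepsilon_{\rm opt}^2\le u(\beta)$, where $u(\beta)=\beta/3$ for $\beta\le1$ and $u(\beta)=1-1/\beta+1/(3\beta^2)$ for $\beta\ge1$. The function $u$ is increasing and less than $1$. It remains to check that $4\varepsilon_{\rm GL}^2\ge\frac9{16}u(\beta)$, with $q$ as in (1).

*Case $q\le2$, that is, $\beta\le11/3$.* Here $q^2(5-2q)\ge3\ge2q-1$, so

$$\frac\beta{q-1}=4-\frac{(q-1)(5-2q)}{2q-1}\le4\Big(1-\frac{q-1}{4q^2}\Big).$$

It follows that

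$$\beta\Big(\frac1{4\varepsilon_{\rm GL}^2}-1\Big)=\frac\beta{q-1}\Big(1+\frac{q-1}{4q^2}\Big)\le4,$$

and thus $4\varepsilon_{\rm GL}^2\ge\beta/(\beta+4)$. For $\beta\le1$, this is at least $\beta/5>\frac9{16}u(\beta)$. For $\beta\ge1$, the inequality $\beta/(\beta+4)\ge\frac9{16}u(\beta)$ is equivalent to $7\beta^3-27\beta^2+33\beta-12\ge0$. The minimum of this cubic on $[1,\infty)$ is $17/49$, at $\beta=11/7$.

*Case $2\le q\le12/5$.* Here $\beta<11/2$, so $u(\beta)<5/6$. Also $4\varepsilon_{\rm GL}^2\ge16/33>\frac9{16}\cdot\frac56$.

*Case $q\ge12/5$.* Here $4\varepsilon_{\rm GL}^2>9/16$.

Finally, as $\beta\to0$ we have $q-1\sim\beta/4$ and $1-g(\beta)\sim\beta/4$, so both radii are asymptotic to $\sqrt\beta/4$. As $\beta\to\infty$, (1) and (2) both tend to $1/2$. ∎
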